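# On estimating the singular values of an integral operator from few values of its kernel

Claude

*Autonomous unpublished manuscript*

Let $T$ be an integral operator between probability spaces whose kernel is bounded by $1$. No symmetry, positivity or smoothness is assumed. We show that $N$ adaptively chosen values of the kernel determine all the singular values $s_i$ of $T$, with high probability and up to a power of $\log N$, to within
$$N^{-1/2}\Big(1+\sum_{i\le\sqrt N}s_i\Big)+N^{-1/4}\Big(\sum_{i>\sqrt N}s_i^2\Big)^{1/2}.$$
The procedure needs no information on the spectrum and certifies its own accuracy. Over the kernels whose singular values are dominated by any given non-increasing sequence in the unit ball of $\ell_2$, this rate is minimax up to logarithms, unless the zero estimate is better. For positive-definite kernels we find the exact minimax order, $\sqrt{(\log N)/N}$.

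*Keywords:* adaptive sampling; minimax rates; random matrices; singular values of integral operators

## 1. Introduction

This paper determines how accurately the singular values of an integral operator can be recovered from a given number of values of its kernel. Let $(\Omega_1,\mu_1)$ and $(\Omega_2,\mu_2)$ be probability spaces and let $L:\Omega_1\times\Omega_2\to[-1,1]$ be measurable. The operator
$$(Tf)(x)=\int L(x,y)f(y)\,d\mu_2(y)$$
maps $L_2(\mu_2)$ into $L_2(\mu_1)$, and its singular values $s_1\ge s_2\ge\dots$ satisfy $\sum s_i^2\le1$. Matrices with bounded entries correspond to uniform measures on finite sets.

A *procedure with budget $N$* draws independent points from $\mu_1$ and $\mu_2$ and evaluates $L$, without noise, at no more than $N$ pairs of these points. Each pair may depend on the earlier values and on auxiliary randomness. The procedure returns a sequence $(\hat s_i)$, and its *error* is $\sup_i|\hat s_i-s_i|$.

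The classical procedure evaluates the kernel on all pairs from a sample. Koltchinskii and Giné (2000) studied it for symmetric kernels. Mendelson and Pajor (2006), asking how the spectrum should be estimated from the Gram matrix, deduced the following from their deviation inequality for matrices with independent rows.

**Theorem 1.1.** *Let $L$ be a continuous positive-definite kernel on a compact probability space, with $|L|\le1$. With probability at least $0.9$, the eigenvalues of the normalized Gram matrix of $m\ge2$ independent points are all within $C\sqrt{(\log m)/m}$ of those of $T$.*

The logarithm can be removed (see Rosasco *et al.* 2010). But the Gram matrix has $N=m^2$ entries, so in terms of the budget the rate is $N^{-1/4}$.

The question of reading fewer entries has since been studied for matrices. Improving on Bhattacharjee *et al.* (2024), Swartworth and Woodruff (2025) obtained the following bounds; see also Bhattacharjee *et al.* (2026).

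**Theorem 1.2.** *Let $M$ be a symmetric $n\times n$ matrix with entries in $[-1,1]$. Up to logarithmic factors, $N$ entries suffice to estimate all the eigenvalues of $M/n$, with constant probability, to within $N^{-1/4}$. If $M$ is positive semidefinite, they suffice for an error $N^{-1/3}$.*

The known lower bound is $N^{-1/2}$, improved to $N^{-1/4}$ for procedures which read a principal submatrix (Bakshi *et al.* 2020). Bhattacharjee *et al.* (2024, Section 1.4) ask whether the former can be attained. Menand *et al.* (2026) prove nearly matching bounds in a different model, where the row norms are given and the error is relative to the Hilbert–Schmidt norm.

We find the rate for every spectrum. For a non-increasing sequence $\sigma\ge0$ put
$$\rho_N(\sigma)=\frac1{\sqrt N}\Big(1+\sum_{i\le\sqrt N}\sigma_i\Big)+\frac1{N^{1/4}}\Big(\sum_{i>\sqrt N}\sigma_i^2\Big)^{1/2}.\tag{1.1}$$
Theorem 2.1 gives a single procedure whose error is, with high probability, at most $C(\log N)^{7/2}\rho_N(s)$ for every kernel bounded by $1$. Theorem 3.1 shows that if $\sum\sigma_i^2\le1$, no procedure has error below $c(\log N)^{-3}\min\{\sigma_1,\rho_N(\sigma)\}$ on all such kernels with $s\le\sigma$.

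Up to logarithms, then, the rate is governed by the decay of the singular values, and positivity helps only by bounding the trace. The whole spectrum of a bounded kernel of bounded trace norm can be estimated at the Monte Carlo rate of a single integral. On the unit ball of the Schatten class $S_p$, $1\le p\le2$, the rate is $N^{-1/(2p)}$.

In the positive-definite case we also determine the logarithm. By Theorem 4.2 the minimax error has the exact order $\sqrt{(\log N)/N}$. This is the rate of Theorem 1.1, with the number of *entries* in place of the number of *points*.

**Remark.** We have not optimized the logarithms in Theorems 2.1 and 3.1. For a symmetric indefinite kernel our results concern the absolute values of the eigenvalues, not their signs.

The upper bound comes from reading many rows coarsely and few rows finely. It uses ridge leverage scores (Alaoui and Mahoney 2015), CUR approximation (Drineas *et al.* 2008) and multilevel Monte Carlo (Heinrich 1998; Giles 2008). For positive-definite kernels, leverage scores can be estimated recursively with the help of the diagonal (Musco and Musco 2017; Rudi *et al.* 2018). A general kernel has no useful diagonal, and the residual of a row may be concentrated on columns which the sample misses. Lemma 2.5 supplies a substitute: averaging the scores over all coarser scales gives weights which control every entry of the residual.

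Throughout, $c$ and $C$ are positive absolute constants, not necessarily the same at each occurrence. We write $|\cdot|$ for Hilbert space norms and $\|\cdot\|$ for operator norms, and identify a scalar with that multiple of the identity. For numbers or symmetric operators, $F\approx G$ means $G/2\le F\le2G$.

## 2. The deviation inequality

Our main result includes a confidence band for the spectrum.

**Theorem 2.1.** *For every $N\ge4$ there is a procedure with budget $N$, depending only on $N$, which returns $(\hat s_i)$ and a number $\hat r$ with the following property. For every kernel with $|L|\le1$, with probability at least $1-1/N$,*
$$\sup_i|\hat s_i-s_i|\le\hat r\le C(\log N)^{7/2}\rho_N(s).$$

We shall deduce it from a statement about matrices.

**Theorem 2.2.** *Let $n\ge256$, $\ell=\log n$ and $\varepsilon=2^{-J}\in[1/n,1]$, with $J$ an integer. There is a procedure, depending only on $n$ and $\varepsilon$, with the following property. Let $A$ be an $n\times n$ matrix with $|A_{xy}|\le1/n$, and set*
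$$\kappa=1+\sum_i\min\{s_i(A),\,s_i(A)^2/\varepsilon\}.$$
*With probability at least $1-1/n$, the procedure reads at most $C\ell^6\kappa^2/\varepsilon^2$ entries and returns all the singular values of $A$ to within $C\varepsilon$.*

Call an event *likely* if its probability, conditionally on the earlier draws, is at least $1-n^{-5}$. The proof uses fewer than $n^4$ likely events, and we work on their intersection. They all come from the matrix Bernstein inequality (Tropp 2012, Theorem 1.6).

**Theorem 2.3.** *Let $\xi_1,\dots,\xi_M$ be independent copies of a random matrix $\xi$. Suppose that the ranges of $\xi$ and $\xi^T$ lie in fixed spaces of dimension at most $n$, that $\|\xi\|\le b$, and that $\|\mathbb E\xi\xi^T\|,\|\mathbb E\xi^T\xi\|\le v$. Then it is likely that*
$$\Big\|\frac1M\sum_k\xi_k-\mathbb E\xi\Big\|\le C\Big(\sqrt{\frac{v\ell}M}+\frac{b\ell}M\Big).$$

A *trial* is a uniform random point $(x,u)$ of $\{1,\dots,n\}\times[0,1]$. Given $\pi:\{1,\dots,n\}\to(0,1]$, make $M$ independent trials and keep those with $u\le\pi(x)$. The resulting *$(\pi,M)$-sample* is the matrix $S$ with one row for each kept trial, equal to $\sqrt{n/(M\pi(x))}$ times the $x$th coordinate vector. Thus $\mathbb ES^TS=1$.

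**Lemma 2.4.** *Let $Z$ be a matrix with $n$ rows and let $Q$ be a positive-definite quadratic form. Suppose that $|Zz|^2\le Q(z)$ and $n(Zz)_x^2\le\beta\pi(x)Q(z)$ for all $z$ and $x$. If $M\ge C\beta\ell$, it is likely that a $(\pi,M)$-sample satisfies*
$$\big||SZz|^2-|Zz|^2\big|\le Q(z)/3\quad\text{for all }z.$$

**Proof.** Choose coordinates in which $Q(z)=|z|^2$. The rows $z_x$ of $Z$ then satisfy $\sum z_x\otimes z_x\le1$ and $n|z_x|^2\le\beta\pi(x)$. Apply Theorem 2.3 to $\xi=\mathbf 1_{\{u\le\pi(x)\}}n\pi(x)^{-1}z_x\otimes z_x$, with $b=v=\beta$. □

We next define the weights with which we would like to sample. Every definition and statement about rows has a *mirror image*, obtained by replacing $A$ with $A^T$. Mirror quantities carry a prime.

Let $a_x$ be the $x$th row of $A$, let $A=\sum s_iu_iv_i^T$ be a singular value decomposition, and put $\tau_j=2^{-j}$. For $0\le j\le J$, let $g_j(x)$ minimize $|a_x-A^Tg|^2+\tau_j^2|g|^2$, and let $r_j(x)=a_x-A^Tg_j(x)$. The normal equation is $Ar_j(x)=\tau_j^2g_j(x)$. Set
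$$e_j(x)=n\big(|r_j(x)|^2+\tau_j^2|g_j(x)|^2\big)=n\sum_i\frac{\tau_j^2s_i^2}{s_i^2+\tau_j^2}\,u_i(x)^2.$$
Finally, put $p_{-1}=1$ and $p_j=(p_{j-1}+e_j)/2$, so that
$$\frac{2p_j}{\tau_j}=1+\sum_{b=0}^j\frac{e_b}{\tau_b}.\tag{2.1}$$

**Lemma 2.5.** *For $0\le j\le J$:*

(i) *$e_j\le p_j\le1$ and $p_{j-1}/2\le p_j\le p_{j-1}$;*

(ii) *$n^{-1}\sum_xp_j(x)\le C\kappa\tau_j$;*

(iii) *$n^2r_j(x)_y^2\le64\,p_j(x)p_j'(y)/\tau_j^2$ for all $x$ and $y$.*

**Proof.** Since $1\ge n|a_x|^2\ge e_0(x)\ge e_1(x)\ge\dots$, (i) follows by induction.

Let $\phi_j(s)=\sum_{b=0}^j\tau_bs^2/(s^2+\tau_b^2)$. The sum in (2.1) equals $h(x)=n\sum_i\phi_j(s_i)u_i(x)^2$. Summing geometric series gives $\phi_j(s)\le4\min\{s,s^2/\varepsilon\}$, which proves (ii).

For $0\le s\le1$ we also have
$$\frac{s^3}{s^2+\tau_j^2}\le4\phi_j(s).$$
Indeed, use the term $b=j$ if $s\le\tau_j$, and otherwise a term with $\tau_b\le s\le2\tau_b$. Now $A^Tg_j(x)=\sum_is_i^3(s_i^2+\tau_j^2)^{-1}u_i(x)v_i$. Two applications of the Cauchy–Schwarz inequality give
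$$n|r_j(x)_y|\le1+4\sqrt{h(x)h'(y)}\le4\sqrt{(1+h(x))(1+h'(y))},$$
which is (iii). □

The $p_j$ are unknown, and we estimate them one scale at a time. Start with $\pi_0=\pi_0'=1$ and $\hat p_{-1}=1$. At stage $k=0,\dots,J$, let $M_k=\lceil C\ell^2/\tau_k^2\rceil$. Draw independently a $(\pi_k,M_k)$-sample $R_k$ and a $(\pi_k',M_k)$-sample $S_k$, and set
$$\Gamma_k=AS_k^T,\qquad K_k=R_kAS_k^T,$$
$$\hat e_k(x)=n\tau_k^2\big\langle S_ka_x,(K_k^TK_k+\tau_k^2)^{-1}S_ka_x\big\rangle,$$
$$\hat p_k=(\hat p_{k-1}+\hat e_k)/2,\qquad\pi_{k+1}=\min\{\pi_k,8\hat p_k\}.$$
Define $\pi_{k+1}'$ by the mirror formulae, in which $R_k$ and $S_k$ are interchanged. These functions will be evaluated only where a trial requires them.

**Lemma 2.6.** *On an intersection of likely events, the following statements and their mirror images hold for all $0\le j\le k\le J$ and all $x$.*

(a) *$p_k\le\pi_k\le80p_k$.*

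(b) *$\Gamma_k\Gamma_k^T+\tau_j^2\approx AA^T+\tau_j^2$ and $n|S_kr_j(x)|^2\le2p_j(x)$.*

(c) *Let $Z$ be the block matrix $[\Gamma_j,\Gamma_k,A]$ and let $Q(z)=|Zz|^2+\tau_j^2|z|^2$. Then, for all $z$,*
$$n(Zz)_x^2\le5p_j(x)\tau_j^{-2}Q(z),\qquad|R_kZz|^2+\tau_j^2|z|^2\approx Q(z).$$

**Proof.** We use induction on $k$. Statement (a) holds for $k=0$ because $p_0\ge1/2$. Assume (a) at stage $k$, and everything at the earlier stages. By Lemma 2.5(i), $p_j/\tau_j^2\le\pi_k/\tau_k^2$ for $j\le k$, and likewise for the columns. Put $\theta=1/(4(J+1))$.

Fix $j\le k$ and $x$, and write $r=r_j(x)$, $g=g_j(x)$. On $\mathbb R\times\mathbb R^n$ consider
$$Q_0(\alpha,z)=|\alpha r+A^Tz|^2+\tau_j^2|\alpha g-z|^2+\alpha^2\theta p_j(x)/n.\tag{2.2}$$
The normal equation cancels the cross terms, so
$$Q_0(\alpha,z)=\alpha^2(e_j(x)+\theta p_j(x))/n+\langle z,(AA^T+\tau_j^2)z\rangle.$$
By the Cauchy–Schwarz inequality and Lemma 2.5,
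$$n(\alpha r+A^Tz)_y^2\le\Big(\frac{n^2r_y^2}{\theta p_j(x)}+\frac{e_j'(y)}{\tau_j^2}\Big)Q_0(\alpha,z)\le\frac{65\pi_k'(y)}{\theta\tau_k^2}Q_0(\alpha,z).$$
By Lemma 2.4, it is likely that inserting $S_k$ in the first term of (2.2) changes $Q_0$ by at most $Q_0/3$. The choices $\alpha=0$ and $(\alpha,z)=(1,0)$ give (b). Taking $j=k$, $\alpha=1$ and minimizing over $z$ gives
$$n\tau_k^2\big\langle S_ka_x,(\Gamma_k^T\Gamma_k+\tau_k^2)^{-1}S_ka_x\big\rangle+\theta p_k(x)\approx e_k(x)+\theta p_k(x).\tag{2.3}$$

The $x$th row of $Z$ is $Z^Tg+(S_jr,S_kr,r)$. Hence
$$(Zz)_x^2\le\tau_j^{-2}\big(\tau_j^2|g|^2+|r|^2+|S_jr|^2+|S_kr|^2\big)Q(z),$$
and the first part of (c) follows from (b). The second part is Lemma 2.4 for $R_k$, applied conditionally on $S_k$.

In particular, $K_k^TK_k+\tau_k^2\approx\Gamma_k^T\Gamma_k+\tau_k^2$. Together with (2.3), this yields
$$e_k/4-\theta p_k\le\hat e_k\le4e_k+3\theta p_k.$$
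The same holds at the earlier stages. Formula (2.1) is also valid with hats, and $p_b/\tau_b\le p_k/\tau_k$ for $b\le k$. By the choice of $\theta$, we get $p_k/8\le\hat p_k\le5p_k$. Thus $p_k\le\pi_{k+1}\le40p_k$, which gives (a) at stage $k+1$. The mirror statements are proved in the same way. □

Write $R=R_J$, $\Gamma=\Gamma_J$ and $K=K_J=R\Gamma$. We shall predict a row of $\Gamma$ from the corresponding, shorter, row of $\Gamma_j$, using a ridge regression fitted on the rows selected by $R$. Put
$$F_j=R\Gamma_j,\qquad U_j=(F_j^TF_j+\tau_j^2)^{-1}F_j^T,\qquad W_j=\Gamma_jU_j.$$
For a matrix $W$, let $W(x)$ denote its $x$th row.

**Lemma 2.7.** *Let $0\le j\le J$ and $D\in\{\Gamma,A\}$. Then*
$$\|W_j\|\le\sqrt2,\qquad\|U_jRD\|\le5,\qquad\|D-W_jRD\|\le5\tau_j.$$
*Moreover, $n|W_j(x)|^2\le10p_j(x)/\tau_j^2$ and $n|(\Gamma-W_jK)(x)|^2\le Cp_j(x)$ for every $x$.*

**Proof.** We use Lemma 2.6(c) with $k=J$. For $z=(U_jw,0,0)$,
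$$Q(z)\le2\langle U_jw,(F_j^TF_j+\tau_j^2)U_jw\rangle\le2|w|^2.$$
Since $Zz=W_jw$, this gives the bounds on $\|W_j\|$ and $|W_j(x)|$.

Let $Y=U_jRD$. The vector $Yv$ minimizes $|R(\Gamma_jy-Dv)|^2+\tau_j^2|y|^2$ over $y$. By (c),
$$\begin{aligned}|(\Gamma_jY-D)v|^2+\tau_j^2|Yv|^2&\le4\min_y\big(|\Gamma_jy-Dv|^2+\tau_j^2|y|^2+\tau_j^2|v|^2\big)\\&=4\tau_j^2\big(\langle Dv,(\Gamma_j\Gamma_j^T+\tau_j^2)^{-1}Dv\rangle+|v|^2\big).\end{aligned}$$
By (b), $DD^T\le4(\Gamma_j\Gamma_j^T+\tau_j^2)$, so the right-hand side is at most $20\tau_j^2|v|^2$. This proves the other two operator bounds.

Finally, for $D=\Gamma$, the $x$th row of $\Gamma-\Gamma_jY$ is
$$(\Gamma-\Gamma_jY)^Tg_j(x)+S_Jr_j(x)-Y^TS_jr_j(x).$$
Each term has norm at most $C\sqrt{p_j(x)/n}$. □

The next lemma replaces the tall matrix $\Gamma$, most of which is never read, by a known matrix.

**Lemma 2.8.** *Make $M=\lceil\ell^3/\varepsilon^2\rceil$ new trials $(x,u)$. For each, read $S_ja_x$ for all $j\le J$ with $u\le\pi_j(x)$. From these entries and the matrices $K_j,F_j$ one can compute a matrix $\hat\Gamma$ such that, on an intersection of likely events,*
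$$\big||\hat\Gamma v|-|\Gamma v|\big|\le C\varepsilon|v|\quad\text{for all }v.\tag{2.4}$$

**Proof.** Put $W_{-1}=0$, $\Delta_j=(W_j-W_{j-1})K$ and $V_j=W_j+W_{j-1}$. Lemma 2.6 gives $\|K\|\le C$. Using this for $j=0$, Lemmas 2.5 and 2.7 show that
$$\|\Delta_j\|\le C\tau_j,\quad\|V_j\|\le C,\quad n|\Delta_j(x)|^2\le C\pi_j(x),\quad n|V_j(x)|^2\le C\pi_j(x)/\tau_j^2.$$
Let $H=\sum_{j=0}^J\Delta_j^TV_j$. The sum telescopes in the sense that
$$\langle v,HKv\rangle=\sum_j\big(|W_jKv|^2-|W_{j-1}Kv|^2\big)=|W_JKv|^2.$$

For a trial $(x,u)$ set
$$\xi^{(j)}=\mathbf 1_{\{u\le\pi_j(x)\}}\frac n{\pi_j(x)}\Delta_j(x)V_j(x)^T.$$
This is computable from the entries read, because $W_j(x)=U_j^TS_ja_x$ and $\pi_j\le\pi_{j-1}$. Its mean is $\Delta_j^TV_j$ and its norm is at most $C/\tau_j$. Moreover,
$$\mathbb E\xi^{(j)}\xi^{(j)T}\le C\tau_j^{-2}\Delta_j^T\Delta_j\le C,\qquad\mathbb E\xi^{(j)T}\xi^{(j)}\le CV_j^TV_j\le C.$$
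By Theorem 2.3, it is likely that the average of $\xi^{(j)}$ over the trials is within $C\varepsilon/\ell$ of its mean. The sum $\hat H$ of these averages therefore satisfies $\|\hat H-H\|\le C\varepsilon$.

Let $G$ be the symmetric part of $\hat HK$. We have $|Kv|\le C(|\Gamma v|+\varepsilon|v|)$ and $\|\Gamma-W_JK\|\le5\varepsilon$. Hence, with $\eta$ a suitable absolute multiple of $\varepsilon$,
$$\big|\langle v,Gv\rangle-|\Gamma v|^2\big|\le2\eta|v||\Gamma v|+\eta^2|v|^2.$$
It follows that
$$(|\Gamma v|-\eta|v|)^2\le\langle v,(G+2\eta^2)v\rangle\le(|\Gamma v|+2\eta|v|)^2.$$
Take $\hat\Gamma=(G+2\eta^2)_+^{1/2}$. □

**Proof of Theorem 2.2.** Put $P=RA$ and $U=U_J$. The mirror image of Lemma 2.8 gives a symmetric matrix $\hat P$ with $\big||\hat Pw|-|P^Tw|\big|\le C\varepsilon|w|$ for all $w$. The procedure returns the singular values of $\hat\Gamma U\hat P$, followed by zeros.

By the min–max formula, (2.4) implies $|s_i(\hat\Gamma Y)-s_i(\Gamma Y)|\le C\varepsilon\|Y\|$ for every matrix $Y$, and similarly for $\hat P$. Lemma 2.7 gives $\|A-\Gamma UP\|\le5\varepsilon$ and $\|UP\|\le5$. Since $\|U\|\le1/\varepsilon$, we also have $\|\hat\Gamma U\|\le\|W_J\|+C\varepsilon\|U\|\le C$. Thus each step in the chain
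$$A,\qquad\Gamma UP,\qquad\hat\Gamma UP,\qquad\hat\Gamma U\hat P$$
moves every singular value by at most $C\varepsilon$.

It remains to count the entries. The average of $\pi_j$, and of $\pi_j'$, is at most $C\kappa\tau_j$. It is therefore likely that $R_j$ and $S_j$ have at most $m_j=C\ell^2\kappa/\tau_j$ rows. All the $K_j$, $F_j$ and their mirror images together cost at most $Cm_J^2$ entries.

To process a trial $(x,u)$, read $S_0a_x,S_1a_x,\dots$ in turn, up to the level required. After reading $S_ja_x$, compute $\pi_{j+1}(x)$, and stop if $u>\pi_{j+1}(x)$. Thus $S_ja_x$ is read only when $u\le\pi_j(x)$. A trial costs at most $2m_J$ entries, and its expected cost is at most
$$\sum_jC\kappa\tau_jm_j\le C\ell^3\kappa^2.$$
There are at most $C\ell^3/\varepsilon^2$ trials, in at most $C\ell$ batches. The scalar case of Theorem 2.3, applied to each batch, bounds the total by $C\ell^6\kappa^2/\varepsilon^2$. □

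**Proof of Theorem 2.1.** Take $n=N^4$ independent points from each space and let $A=n^{-1}(L(x_i,y_j))$. Only the points actually used need be drawn.

The random vector $X=L(x,\cdot)\in L_2(\mu_2)$ satisfies $|X|\le1$ and $\mathbb EX\otimes X=T^*T$. Hence
$$\mathbb E\Big\|\frac1n\sum_iX_i\otimes X_i-T^*T\Big\|_{HS}^2\le\frac1n.\tag{2.5}$$
By the Markov and Weyl inequalities, sampling the rows moves each $s_i^2$ by at most $1/N$, except with probability $N^{-2}$. The same argument then applies to the columns. So $\sup_i|s_i(A)-s_i|\le2N^{-1/2}$ with probability at least $1-2N^{-2}$.

We must also compare $\kappa$ with the spectrum of $T$. The function $f(t)=t/(\sqrt t+\varepsilon)$ is increasing and concave, and $f(s^2)\approx\min\{s,s^2/\varepsilon\}$. Concavity of $B\mapsto\operatorname{tr}f(B)$, applied to the columns and then to the rows, gives
$$\mathbb E\operatorname{tr}f(A^TA)\le\operatorname{tr}f(T^*T).$$
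Replacing one row or column of $A$ by zero removes a positive rank-one operator of trace at most $1/n$ from $A^TA$ or $AA^T$. As $0\le f'\le1/\varepsilon$, this lowers $\operatorname{tr}f$ by at most $1/(n\varepsilon)$. For $\varepsilon\ge1/N$, the Efron–Stein inequality therefore bounds the variance of $\operatorname{tr}f(A^TA)$ by $1/(2n\varepsilon^2)$. Sum Chebyshev's inequality over $\varepsilon=2^{-J}\in[1/N,1]$. Except with probability $N^{-2}$, for all these $\varepsilon$,
$$\frac\kappa\varepsilon\le\frac C\varepsilon\Big(1+\sum_i\min\{s_i,s_i^2/\varepsilon\}\Big)\le C\sqrt N\Big(\frac{\rho_N(s)}\varepsilon+\frac{\rho_N(s)^2}{\varepsilon^2}\Big).\tag{2.6}$$

Run the procedure of Theorem 2.2 for each of these $\varepsilon$, abandoning a run when it would exceed $N/(1+\log_2N)$ evaluations. Return the output of the completed run with the smallest $\varepsilon$, together with $\hat r=C\varepsilon+2N^{-1/2}$. If no run is completed, return $\hat s=0$ and $\hat r=1$.

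The total failure probability is at most $3N^{-2}+(1+\log_2N)N^{-4}\le1/N$. Outside the failure event every completed run is accurate. By (2.6), every run with $\varepsilon\ge C(\log N)^{7/2}\rho_N(s)$ is completed. If this threshold is at most $1$, it lies within a factor $2$ of such an $\varepsilon$, because $\rho_N(s)\ge N^{-1/2}$. If it exceeds $1$, the bound on $\hat r$ is immediate. □

## 3. The lower bound

Let $\sigma\ge0$ be non-increasing with $\sum\sigma_i^2\le1$. Denote by $\mathcal K(\sigma)$ the class of kernels with $|L|\le1$ and $s_i\le\sigma_i$ for all $i$. On this class the zero estimate has error at most $\sigma_1$. The better of that estimate and Theorem 2.1 is optimal up to logarithms.

**Theorem 3.1.** *Let $N\ge4$. For every procedure with budget $N$ there is a kernel in $\mathcal K(\sigma)$ on which, with probability at least $1/4$, the error is at least*
$$c(\log N)^{-3}\min\{\sigma_1,\rho_N(\sigma)\}.$$
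*This remains true if the spaces are finite and known, and the procedure may choose its points freely.*

Consider two laws on a rectangular array of signs $(\xi_{xy})$. Under $\mathbb P_0$ the entries are independent and symmetric. Under $\mathbb P_1$ one first draws independent symmetric signs $u_x,v_y$. Given these, the entries are independent with means $au_xv_y$.

We expand the likelihood ratio over even subgraphs, as is customary for spin glasses (Aizenman *et al.* 1987). Adaptivity destroys the orthogonality of this expansion. We replace orthogonality by a martingale induction on the degree, in the spirit of Girish *et al.* (2021), normalized here by subgraph counts.

**Lemma 3.2.** *Let $a=cN^{-1/4}/\log N$ with $c$ small enough. For any procedure which reads at most $N$ entries, the laws of its observations under $\mathbb P_0$ and $\mathbb P_1$ are at total variation distance at most $1/4$.*

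**Proof.** Fixing the auxiliary randomness and enlarging the array if necessary, we may assume that the procedure is deterministic and reads exactly $N$ distinct entries. Number the rows and columns in order of first appearance. The $t$th entry is then one of the $N^2$ edges of a fixed bipartite graph. This edge $e_t$ is a function of the earlier answers $\xi_1,\dots,\xi_{t-1}$. We work under $\mathbb P_0$, where the answers are independent symmetric signs.

Let $B$ be a set of vertices. Consider the $j$-element sets $H\subset\{1,\dots,t\}$ for which $B$ is the set of vertices of odd degree in $\{e_h:h\in H\}$. Let $V_{B,j}(t)$ be their number, and let $Z_{B,j}(t)$ be the sum of $\prod_{h\in H}\xi_h$ over them. Averaging over $u$ and $v$ shows that the likelihood ratio is
$$Z=1+\sum_{j\ge1}a^jZ_{\varnothing,j}(N).$$
For $j\ge1$,
$$\begin{aligned}Z_{B,j}(t)-Z_{B,j}(t-1)&=\xi_tZ_{B\triangle e_t,j-1}(t-1),\\V_{B,j}(t)-V_{B,j}(t-1)&=V_{B\triangle e_t,j-1}(t-1).\end{aligned}\tag{3.1}$$
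The process $V_{B,j}$ is predictable, non-decreasing and bounded by $2^N$. With $0/0=0$ and $q=2+\log N$, put
$$\Psi_{B,j}=\max_t\frac{|Z_{B,j}(t)|}{\sqrt{V_{B,j}(t)}},\qquad\psi_j=\max_B\|\Psi_{B,j}\|_{L_q}.$$

For $r=0,\dots,N$, let $M_r$ be the martingale which keeps the increments of $Z_{B,j}$ at the times when $V_{B,j}(t)\le2^r$. By (3.1), its square function is at most $2^{r/2}\max_e\Psi_{B\triangle e,j-1}$. By the inequalities of Doob and Burkholder (1988), the $L_q$ norm of the maximum of a martingale is at most $q$ times that of its square function. Hence
$$\big\|\max_t|M_r(t)|\big\|_{L_q}\le q\,2^{r/2}N^{2/q}\psi_{j-1}.$$
If $2^{r-1}<V_{B,j}(t)\le2^r$, then $Z_{B,j}(t)=M_r(t)$. Therefore
$$\psi_j\le\sqrt2\,(N+1)^{1/q}N^{2/q}q\,\psi_{j-1}\le Cq\,\psi_{j-1}.$$
Since $\psi_0=1$, we obtain $\psi_j\le(Cq)^j$.

A bipartite graph with even degrees is an edge-disjoint union of even cycles, and each cycle is determined by an ordered list of alternate edges. Such a graph with $j$ edges is thus specified by a list of $j/2$ edges and a set of break points. So $V_{\varnothing,j}(N)\le(2N)^{j/2}$, and
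$$\mathbb E_0|Z-1|\le\sum_{j\ge1}\big(Cqa(2N)^{1/4}\big)^j\le\tfrac12.\qquad\square$$

**Proof of Theorem 3.1.** Let $a$ be as in Lemma 3.2. Take $b_1\ge\dots\ge b_k>0$ with $\beta^2=\sum b_i^2\le1$. Give $\Omega_1=\{1,\dots,k\}$ the weights $b_i^2/\beta^2$, let $\Omega_2$ be uniform on $n$ points, and set $L(x,y)=\beta\xi_{xy}$. Then $T$ has rank at most $k$.

Put $D=\operatorname{diag}(b_i^2)$. As $n\to\infty$, the law of large numbers shows that the eigenvalues of $TT^*$ converge in probability to those of
$$D\ \text{ under }\mathbb P_0,\qquad(1-a^2)D+a^2b\otimes b\ \text{ under }\mathbb P_1.$$
Suppose that both limits satisfy $s_i<\sigma_i$ for $i\le k$, and that their values of $s_1$ differ by $\gamma>0$. A procedure with error below $\gamma/3$ with probability above $3/4$ throughout $\mathcal K(\sigma)$ would distinguish the two laws with advantage $1/2-o(1)$. This contradicts Lemma 3.2. It is therefore enough to exhibit a suitable gap $\gamma$ for each part of (1.1).

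*The first sum.* Let $2\le k\le\sqrt N$ and $\sigma_k>0$, and take every $b_i$ equal to $\sigma_k/2$. The two limits of $s_1$ are $\sigma_k/2$ and $(\sigma_k/2)\sqrt{1+a^2(k-1)}$. Both are below $\sigma_k$, because $a^2k\le1$. Hence
$$\gamma\ge\frac{c\,k\sigma_k}{\sqrt N\log^2N}.\tag{3.2}$$
For the best $k$, this is at least $c(\log N)^{-3}N^{-1/2}\sum_{2\le i\le\sqrt N}\sigma_i$.

*The second sum.* Let $m=\lfloor\sqrt N\rfloor$ and $\omega^2=\sum_{i>m}\sigma_i^2>0$. If $a\omega<4\sigma_m$, then (3.2) with $k=m$ already gives $\gamma\ge c(\log N)^{-3}N^{-1/4}\omega$.

Otherwise, put $\delta=\frac14\min\{1,\sigma_1/(a\omega)\}$ and $b_i=\delta\sigma_{m+i}$, keeping enough positive terms that $\beta\ge\delta\omega/2$. The limit of $s_1$ is at most $\delta a\omega/4$ under $\mathbb P_0$. Under $\mathbb P_1$ it lies between $a\beta$ and $b_1+a\beta\le\sigma_1/2$. By interlacing, the remaining limits satisfy $s_{i+1}\le b_i<\sigma_{i+1}$. Thus $\gamma\ge\min\{a\omega,\sigma_1\}/16$.

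*The remaining term $(1+\sigma_1)/\sqrt N$.* Here we use a different pair of laws. Let both spaces be uniform on $m=\lceil2\sqrt N\rceil$ points. Compare $L=0$ with the kernel which equals $\min\{1,m\sigma_1\}$ at one random position and vanishes elsewhere. The latter has rank one and $s_1=\min\{1/m,\sigma_1\}$. The position is found with probability at most $N/m^2\le1/4$, so the same testing argument applies. □

## 4. Applications

Our first application is to the usual classes of operators. By the *minimax error* of a class we mean the smallest error which a procedure with budget $N$ can guarantee on it with probability $0.9$.

**Corollary 4.1.** *Among kernels with $|L|\le1$, the minimax error is, up to constants and powers of $\log N$:*

(i) *$N^{-1/(2p)}$ if $\sum s_i^p\le1$, where $1\le p\le2$;*

(ii) *$\min\{\sqrt{r/N},N^{-1/4}\}$ if $T$ has rank at most $r$;*

(iii) *$N^{-\min\{\alpha,1\}/2}$ if $s_i\le i^{-\alpha}$, where $\alpha>1/2$ and the constants depend on $\alpha$.*

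*One procedure attains all these rates.*

**Proof.** For the upper bounds, estimate (1.1) using Hölder's inequality and $\sum s_i^2\le1$, and apply Theorem 2.1. For the lower bounds apply Theorem 3.1. In (i), let $\sigma$ have $k=\lfloor\sqrt N\rfloor$ terms equal to $k^{-1/p}$. In (ii), let it have $k=\min\{r,\lfloor\sqrt N\rfloor\}$ terms equal to $k^{-1/2}$. In (iii), take $\sigma_i=c_\alpha i^{-\alpha}$. □

We now return to the setting of Theorem 1.1. Call a kernel on one probability space *positive-definite* if $L(s,t)=\langle X(s),X(t)\rangle$ for a measurable map $X$ into a separable Hilbert space. Any two drawn points may now be paired. If $|L|\le1$, then $|X|\le1$, and $T$ has the same non-zero eigenvalues as $\Lambda=\mathbb EX\otimes X$. Corollary 4.1(i) gives the rate $N^{-1/2}$ up to logarithms. A more economical version of the multilevel method gives the exact order.

**Theorem 4.2.** *For $N\ge4$, the minimax error over positive-definite kernels with $|L|\le1$ lies between $c\sqrt{(\log N)/N}$ and $C\sqrt{(\log N)/N}$.*

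We need two more known results. The first is due to Cohen *et al.* (2016, Section 4), and the second to Minsker (2018, Theorem 3.1).

**Theorem 4.3.** *Let $k\ge1$ and $0<\theta<1/2$. If finitely many vectors satisfy $\sum z_i\otimes z_i\le1$ and $\sum|z_i|^2\le k$, there are weights $c_i\ge0$, at most $Ck/\theta^2$ of them non-zero, with $\|\sum(c_i-1)z_i\otimes z_i\|\le\theta$.*

**Theorem 4.4.** *Let $Y$ be a symmetric random matrix of order at most $n$, with $\|\mathbb EY^2\|\le v$ for a known $v$. From $M$ independent copies of $Y$ one can estimate $\mathbb EY$ to within $C\sqrt{v(\log n)/M}$ in operator norm, with probability at least $1-n^{-5}$.*

**Proof of the upper bound in Theorem 4.2.** By the argument for (2.5), we may replace the law of $X$ by the empirical law of $n=N^4$ points. Put $\ell=\log n$ and $\varepsilon=C_0\sqrt{\ell/N}$, with $C_0$ large. We may assume that $\varepsilon\le1/4$. We shall obtain error $C\varepsilon$ at expected cost $C\ell/\varepsilon^2\le N/20$. By Markov's inequality, imposing the budget then adds at most $1/20$ to the failure probability.

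*Step 1: a rough approximation.* We find sample vectors $y_s$, with all their inner products known, and weights $w_s\ge0$ such that
$$B=\sum_sw_sy_s\otimes y_s\quad\text{satisfies}\quad\operatorname{tr}B\le2,\qquad B+\varepsilon\approx\Lambda+\varepsilon.\tag{4.1}$$
By Lemma 2.4 with $\pi=1$, equal weights on $n_0=\lceil C\ell/\varepsilon\rceil$ sample points approximate $\Lambda+\varepsilon$ with relative error $1/3$. Their Gram matrix is too expensive, so we thin them by the standard merge-and-reduce method.

Append a coordinate equal to $1$ to every vector, and let $\tilde B$ be the corresponding weighted sum. In round $h=1,2,\dots$, put $\theta_h=1/(20h^2)$, $k=4/\varepsilon$ and $b_h=\lceil Ck/\theta_h^2\rceil$. If fewer than $b_h$ points remain, read their Gram matrix and stop. Otherwise, split them into groups of size between $b_h$ and $2b_h$, and read the Gram matrix of each group.

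For a group with weighted sum $B_0$, apply Theorem 4.3 to the vectors $(B_0+k^{-1}\operatorname{tr}B_0)^{-1/2}\sqrt{w_s}\,(y_s,1)$. This discards at least half of the group, and changes $B_0$ by an operator between $\pm\theta_h(B_0+k^{-1}\operatorname{tr}B_0)$. As long as $\operatorname{tr}\tilde B\le4$, a round therefore changes $\tilde B+\varepsilon$ by a factor between $1\pm\theta_h$.

The accumulated factor stays in $[0.9,1.1]$. The extra coordinate then shows that $\sum w_s\le2$, so the trace condition persists and (4.1) holds. The cost is at most $C\sum_h2^{-h}n_0b_h\le C\ell/\varepsilon^2$.

*Step 2: unbiased sketches.* Choose $J$ with $2\varepsilon\le\tau_J<4\varepsilon$. For $-1\le j\le J$, let $\Pi_j$ be the spectral projection of $B$ onto $(\tau_j,\infty)$. Thus $\Pi_{-1}=0$. Put $E_j=\Pi_j-\Pi_{j-1}$. On the range of $\Pi_J$, the operator $\Lambda_0=\Pi_J\Lambda\Pi_J$ satisfies
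$$B/4\le\Lambda_0\le3B.\tag{4.2}$$
Weyl's inequality for $\Lambda=\Lambda^{1/2}\Pi_J\Lambda^{1/2}+\Lambda^{1/2}(1-\Pi_J)\Lambda^{1/2}$ shows that the eigenvalues of $\Lambda$ and $\Lambda_0$ differ by at most $9\varepsilon$. It suffices to estimate the latter.

Discard any $y_s$ equal to zero, and set
$$G_j=B^{-1}\Pi_j+\tau_j^{-2}(B+\varepsilon)(1-\Pi_j),\qquad q_{js}=10\langle y_s,G_jy_s\rangle,\qquad m_j=\sum_sw_sq_{js}.$$
We have $m_j=10\operatorname{tr}(BG_j)$. Summing a geometric series for each eigenvalue of $B$ gives
$$\sum_{j=0}^J\tau_jm_j\le C\operatorname{tr}B\le C.\tag{4.3}$$

For a new copy of $X$, take independent Poisson variables $\nu_{js}$ with means $w_sq_{js}$. Define $X_{-1}=0$ and
$$X_j=X_{j-1}+B^{-1}\Pi_j\sum_s\frac{\nu_{js}}{q_{js}}\langle y_s,X-X_{j-1}\rangle y_s.$$
This is a multiscale relative of the randomized Kaczmarz iteration (Strohmer and Vershynin 2009). Its $j$th step costs at most $m_j$ evaluations on average.

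Given $X$ and the earlier steps, $\zeta_j=X_j-\Pi_jX$ has mean zero, and $B^{1/2}\zeta_j$ has covariance
$$\sum_s\frac{w_s}{q_{js}}\langle y_s,X-X_{j-1}\rangle^2z_s\otimes z_s,\qquad z_s=B^{-1/2}\Pi_jy_s.\tag{4.4}$$
Here $\sum w_sz_s\otimes z_s=\Pi_j$ and $|z_s|^2\le q_{js}/10$. We claim that
$$\sum_j\mathbb E(|\zeta_j|^2\mid X)\le1,\qquad\mathbb E\zeta_j\otimes\zeta_j\le\tau_j^2B^{-1}\Pi_j\le\tau_j\Pi_j.\tag{4.5}$$

Note that $X-X_{j-1}=(1-\Pi_{j-1})X-\zeta_{j-1}$. With $\alpha_j=\mathbb E(\langle\zeta_j,B\zeta_j\rangle\mid X)$, the trace of (4.4) gives
$$10\alpha_j\le\langle X,B(1-\Pi_{j-1})X\rangle+\alpha_{j-1}.$$
Divide by $\tau_j$ and sum to obtain $10\sum\alpha_j/\tau_j\le4+2\sum\alpha_j/\tau_j$. Since $\mathbb E(|\zeta_j|^2\mid X)\le\alpha_j/\tau_j$, the first claim follows.

If the second claim holds for $j-1$, the second moment operator of $X-X_{j-1}$ is at most
$$(2B+\varepsilon)(1-\Pi_{j-1})+4\tau_j^2B^{-1}\Pi_{j-1}\le10\tau_j^2G_j.$$
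Inserting this in (4.4) proves the claim for $j$.

*Step 3: an estimate of bounded expected cost.* Following Rhee and Glynn (2015), we randomize the level. Choose $j\in\{0,\dots,J\}$ with probability $\tau_j/2$. Draw $X$ and two conditionally independent sketches $X_j,X_j'$, and set
$$a_j=E_jX_j',\qquad b_j=(\Pi_j+\Pi_{j-1})X_j,\qquad Z=\tau_j^{-1}(a_j\otimes b_j+b_j\otimes a_j).$$
With the remaining probability set $Z=0$. Telescoping gives $\mathbb EZ=\Lambda_0$. By (4.3), the expected cost is at most $\sum_j\tau_j\sum_{i\le j}m_i\le C$.

On the range of $\Pi_J$ let $D_t=B/t+tB^{-1}\ge2$. Fix $t=\tau_k$ with $0\le k\le J$. For $v$ in this range,
$$\mathbb E|D_t^{-1/2}Zv|^2\le\sum_j\tau_j^{-1}\mathbb E\Big(\langle a_j,v\rangle^2|b_j|^2+\langle b_j,v\rangle^2|D_t^{-1/2}a_j|^2\Big).\tag{4.6}$$
We use conditional independence, (4.2) and (4.5). Since $\mathbb E(|b_j|^2\mid X)\le8$ and $\mathbb E\langle a_j,v\rangle^2\le C\tau_j|E_jv|^2$, the first terms contribute at most $C|v|^2$.

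For the second terms, let $\gamma_j=\mathbb E(|a_j|^2\mid X)$. Then $\sum\gamma_j\le2$ and
$$\mathbb E\big(|D_t^{-1/2}a_j|^2\mid X\big)\le2\gamma_j\min\{t/\tau_j,\tau_j/t\}.$$
As $\mathbb E\langle b_j,v\rangle^2\le C\langle v,Bv\rangle$, the indices $j\le k$ contribute at most $C\langle v,Bv\rangle/t$. For $j>k$,
$$|\langle b_j,v\rangle|\le\Phi+|\langle\zeta_j,(\Pi_j+\Pi_{j-1})v\rangle|,\qquad\Phi=2|\langle\Pi_kX,v\rangle|+2\sum_{i>k}|\langle E_iX,v\rangle|.$$
The variable $\Phi$ does not depend on $j$, and $\mathbb E\Phi^2\le C(\langle v,Bv\rangle+t|v|^2)$. These indices therefore contribute at most
$$\frac Ct\Big(\mathbb E\Phi^2+\sum_{j>k}\tau_j|v|^2\Big)\le C\langle v,D_tv\rangle.$$
So (4.6) is at most $C\langle v,D_tv\rangle$, which means that $\mathbb E(D_t^{-1/2}ZD_t^{-1/2})^2\le C$.

*Step 4: the eigenvalues.* Apply Theorem 4.4 with $C\ell/\varepsilon^2$ copies of $Z$. For each $t\in\{\tau_0,\dots,\tau_J\}$ we obtain $\hat\Lambda_t$ for which it is likely that
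$$\pm(\hat\Lambda_t-\Lambda_0)\le\varepsilon D_t/128.$$
Return the eigenvalues of any symmetric $\hat\Lambda$ which satisfies all these inequalities in place of $\Lambda_0$.

The eigenvalues of $\Lambda_0$ lie in $[\varepsilon/2,1]$, and each point of this interval is within a factor $8$ of some $\tau_k$. By (4.2),
$$\pm(\hat\Lambda-\Lambda_0)\le\frac\varepsilon2\big(\Lambda_0/t+t\Lambda_0^{-1}\big)\quad\text{for all }t\in[\varepsilon/2,1].$$
For $x,t\ge\varepsilon/2$ we have $\frac\varepsilon2(x/t+t/x)\le\varepsilon+|x-t|$. Take $t=\lambda_i(\Lambda_0)$. The Rayleigh quotient of $\hat\Lambda$ is then at least $t-\varepsilon$ on the span of the first $i$ eigenvectors of $\Lambda_0$. It is at most $t+\varepsilon$ on the span of the eigenvectors from the $i$th onwards. Hence $|\lambda_i(\hat\Lambda)-\lambda_i(\Lambda_0)|\le\varepsilon$. □

**Proof of the lower bound in Theorem 4.2.** The logarithm has the same origin as in the noisy parity problem (Feige *et al.* 1994). Let $d=\lceil C\sqrt{N/\log N}\rceil$, with $C$ so large that $d\ge100$ and $2^{80N/d^2}\le\sqrt d$. Choose $\theta$ uniformly in $\{0,1\}^d$.

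Independently for each of $n$ equally likely points $x$, draw a uniform label $k(x)\in\{1,\dots,d\}$, and then a bit $b(x)$ with mean $(1+\theta_{k(x)})/3$. Set
$$L(x,x)=1,\qquad L(x,y)=b(x)b(y)\mathbf 1_{\{k(x)=k(y)\}}\quad(x\ne y).$$
This kernel is positive-definite. As $n\to\infty$, its $d$ largest eigenvalues tend to the numbers $(1+\theta_i)/(3d)$. An error below $1/(12d)$ therefore reveals the parity of $\sum\theta_i$, except with probability $o(1)$.

Fix the auxiliary randomness of the procedure. Say that $x$ is *touched* once it has been paired with another point having the same label. We claim that the expected number of touched points is at most $8N/d$.

At most $4N/d$ points occur in $d/2$ or more evaluations. Now suppose that $x$ occurs in the current evaluation, is still untouched, and has had fewer than $d/2$ partners. Condition on this history, on $\theta$, and on the labels and bits of all other points. Every value of $(k(x),b(x))$ whose label avoids those of the earlier partners produces the same history. So $k(x)$ is uniform on at least $d/2$ labels, and $x$ becomes touched with probability at most $2/d$. Summing over both points of each evaluation proves the claim.

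Reveal all the labels and the bits of the touched points. These determine everything the procedure has seen. The likelihood factors over labels, so the $\theta_i$ are conditionally independent. If $n_i$ points with label $i$ were touched, the posterior odds of $\theta_i$ lie in $[2^{-n_i},2^{n_i}]$. By Jensen's inequality, the conditional mean of $(-1)^{\sum\theta_i}$ has absolute value at most
$$\prod_i(1-2^{-n_i})\le\exp\big(-d\,2^{-\sum n_i/d}\big).$$
With probability at least $0.9$ we have $\sum n_i\le80N/d$, and then this bound is at most $e^{-\sqrt d}$. No procedure can therefore find the parity with probability above $0.6$. For large $n$, some kernel of the above form forces an error of at least $1/(12d)$ with probability at least $1/4$. □
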